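\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\usepackage{url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tu}{\tilde{u}}

\begin{document}
\title{Bounds and Schedules for Reconstructing Arbitrary Sequences\\ from Bi-Directional Nanopore Sequencers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nanopore sequencers rely on repeated reads to overcome their errors. For arbitrary sequences of length $n$, one-way reads are very expensive: deletions at any constant rate are known to force $n^{\Omega(\log\log n)}$ of them. This paper studies a sequencer that can reverse its direction at any step, with insertions, deletions and substitutions in a single model. We assume that the displacement per step has a known mean and exponential tails. We also assume that either the motion errors, or all errors other than dwelling on a base, have rate below a small constant independent of $n$.

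Under these assumptions we prove that: (i) one fixed back-and-forth schedule, using no feedback, reconstructs every sequence with high probability in $n^2\,\mathrm{polylog}(n)$ steps; (ii) more precisely, $nr\,\mathrm{polylog}(n)$ steps suffice, where $r$ is the length of the longest tandem repeat of polylogarithmic period; and (iii) for independent, non-degenerate motion errors, $\Omega(nr)$ steps are necessary in the worst case, even with feedback. Reversal therefore brings the number of reads down from superpolynomial to nearly linear, and the longest tandem repeat determines the required coverage up to polylogarithmic factors.
\end{abstract}
\maketitle

\section{Introduction}

Every sequencing technology makes errors, and the standard remedy is to read the same material several times. The cost of a technology thus depends on its coverage, the number of times an average base must be read before the sequence is known exactly.

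A nanopore sequencer pulls a strand through a narrow channel and infers the bases from an ionic current. It errs in two ways. The strand may move irregularly, which causes insertions and deletions, and the current may be misread, which causes substitutions. Duda, Szpankowski and Grama~\cite{dsg} asked how many reads are needed to overcome these errors. They treated the two error modes separately, for random input. For the first mode they used a \emph{sticky} channel, which perturbs the length of each block of identical bases but never creates or destroys a block. Sticky reads are aligned automatically, so each block length can be estimated on its own.

A single skipped or misread base can destroy this alignment. Reconstruction then becomes the trace reconstruction problem~\cite{bkkm}, which was recently shown to require $n^{\Omega(\log\log n)}$ reads in the worst case at every fixed deletion rate~\cite{oai-lower}. No constant-factor improvement in the deletion rate of a one-way sequencer can make its cost polynomial.

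Bi-directional extrusion is mentioned in~\cite{dsg} as one way of producing replicas. Reversal can do more than that, since it also allows a short stretch to be reread before the position of the strand has been lost. This raises three questions: (i) does reversal make the cost polynomial for \emph{every} sequence; (ii) must the reversals be chosen in response to the signal; and (iii) which property of a sequence determines its cost?

We answer these questions for a calibrated sequencer in two noise regimes. In the first, motion errors are rare and substitutions may be frequent. In the second, the strand may dwell on each base for many steps and all other errors are rare. Here ``rare'' means below a constant independent of $n$. We show that: (i) $n\,\mathrm{polylog}(n)$ reads, of $n\,\mathrm{polylog}(n)$ steps each, suffice for every sequence; (ii) a single schedule fixed in advance achieves this; and (iii) the coverage needed is at most the length of the longest short-period tandem repeat, times a polylogarithmic factor. For independent motion errors we prove a lower bound that matches up to polylogarithmic factors and also holds for procedures with feedback. The results are asymptotic, and the constants in the upper bound are far from practical.

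\section{Approach}

The plan is to make a bi-directional sequencer simulate a sticky channel with a more general kind of block. This section introduces the concepts informally.

\paragraph{The Odometer.} The decoder knows which commands were issued, so it can add up their mean displacements. We call this sum the odometer. After $t$ steps the true position differs from it by about $\sqrt t$, and we call the difference the drift.

\paragraph{Landmarks and Blocks.} A position is a landmark at scale $L$ if its neighborhood of radius $L$ has no short period. Equal neighborhoods of this kind cannot lie close together, so a landmark is identified by its neighborhood and a rough location. Between consecutive landmarks the sequence is periodic, and these periodic stretches are our blocks. A read that finds every landmark has preserved the block structure. Only the block lengths remain uncertain.

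\paragraph{Probes.} A probe is a fixed pattern of commands that reveals the nearby landmarks. At a constant scale, a probe works because the rare errors usually do not occur during it. A probe at a much larger scale $R$ sweeps small probes back and forth many times and takes a vote. After $O(\log\log\log n)$ such stages the scale is polylogarithmic in $n$ and the failure probability is polynomially small.

\paragraph{The Drift Barrier.} The main obstacle is that a neighborhood of radius $R$ may contain a block of length about $R$. Measuring this block takes about $R^2$ steps, during which the strand drifts by about $R$. By the end of the measurement, the odometer no longer tells us which neighborhood was measured, so different measurements cannot be put to a vote. Without feedback, the drift cannot be corrected either.

We overcome this with sweeps of amplitude $R^{1.2}$. They are wide enough to keep the region in view despite the total drift, and short enough that the drift within one sweep is much less than $R$. The decoder then estimates the drift afterwards, one group of sweeps at a time. The group size is chosen so that both the many small errors of sound groups and the few large errors of faulty groups add up to $o(R)$.

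\section{Methods}

\subsection{Notation and Theoretical Model}

The strand is a word $x_1\cdots x_n$ over a fixed finite alphabet $\mathcal A$ with at least two symbols. We put $x_i=\#$, a blank symbol, for all other $i\in\mathbb Z$, and write $x[i,j]=x_i\cdots x_j$. A word has period $p$ if any two of its symbols at distance $p$ agree.

A read starts at position $P_0=0$. At step $t$ the sequencer receives a command $\sigma_t\in\{+1,-1\}$, moves to $P_t=P_{t-1}+\xi_t\in\mathbb Z$, and outputs $Y_t\in\mathcal A\cup\{\#\}$. The decoder sees only the commands and the outputs. A \emph{schedule} is a command word fixed in advance.

Fix $\kappa\in(0,1)$. The following probabilities and expectations are conditional on the complete history before step $t$, including hidden positions and earlier reads. The sequencer is \emph{calibrated} if
\begin{equation}
\E\,\xi_t=\mu(\sigma_t),\qquad \E\,e^{|\xi_t|}\le4, \label{cal}
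\end{equation}
for known constants $\mu(+1)\in[\kappa,2]$ and $\mu(-1)\in[-2,-\kappa]$. We consider two regimes.
\begin{itemize}
\item[(I)] \emph{Rare motion errors.} At every step, $\Pr(\xi_t\ne\sigma_t)\le\epsilon$, and for each symbol $y\neq x_{P_{t-1}+\sigma_t}$,
$$\Pr(\xi_t=\sigma_t,\ Y_t=x_{P_t})\ \ge\ \Pr(\xi_t=\sigma_t,\ Y_t=y)+\kappa .$$
\item[(II)] \emph{Rare errors other than dwelling.} At every step, $\Pr(\xi_t\in\{0,\sigma_t\},\ Y_t=x_{P_t})\ge1-\epsilon$.
\end{itemize}
Subject to these conditions, the error probabilities may be unknown and may depend on the sequence and the history.

Let $\Lambda=\lceil(\ln n)^{C}\rceil$, where $C$ is an absolute constant; $C=140000$ will do. Let $r(x)$ be the length of the longest substring of $x_1\cdots x_n$ that has a period at most $\Lambda$. For large $n$ we have $\Lambda\le r(x)\le n$.

\begin{theorem}\label{upper}
There is $\epsilon_0=\epsilon_0(\kappa,|\mathcal A|)>0$ with the following property. Suppose that a calibrated sequencer is in regime (I) or in regime (II), with $\epsilon\le\epsilon_0$. For all large $n$ there are a schedule of at most $n\Lambda$ commands and a decoder such that, for every $x\in\mathcal A^n$, any number
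$$c\ \ge\ \Lambda^2\,r(x)$$
of reads with this schedule yields $x$ with probability at least $1-1/n$. The schedule and decoder depend only on $n$, $\mathcal A$, $\kappa$, $\mu(\pm1)$ and the regime. The decoder uses polynomially many arithmetic operations.
\end{theorem}

For the lower bound, say that a sequencer has \emph{independent errors with spread} $\theta>0$ if the following hold. Each displacement is drawn afresh from a law that depends only on the command. Both laws satisfy $\E e^{|\xi|}\le4$, and both give probability at least $\theta$ to each of some two consecutive integers. The output is the current symbol, passed through a fixed memoryless channel (possibly noiseless) that is independent of the motion.

\begin{theorem}\label{lower}
Fix a sequencer with independent errors of spread $\theta$. Let $n$ be large and $5\Lambda\le r\le n$. Consider a procedure that may choose each command from the earlier outputs, may start a new read at any time, and takes at most $S$ steps in all. If it recovers every $x\in\mathcal A^n$ with $r(x)\le r$ with probability at least $2/3$, then $S\ge c_0\theta nr$, where $c_0>0$ is absolute.
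\end{theorem}

\subsubsection{Odometer and Drift}

Measure time and position from the start of the read or probe under consideration. The odometer is $N_t=\sum_{i\le t}\mu(\sigma_i)$ and the drift is $M_t=P_t-N_t$. By~(\ref{cal}), $M_t$ is a martingale. Its increments $\Delta_t$ satisfy $\E e^{|\Delta_t|}\le30$ and $\E\Delta_t^2\le60$, conditionally on the past. A \emph{plain move} repeats one command until the odometer reaches or passes a given value.

\begin{lemma}\label{conc}
Let $\omega_t\in\{-1,0,1\}$, for finitely many $t$, be determined by the history before step $t$. For $0<\lambda\le V$,
$$\Pr\Big(\Big|\sum\omega_t\Delta_t\Big|\ge\lambda\ \text{ and }\ \sum|\omega_t|\le V\Big)\le2e^{-\lambda^2/(120V)} .$$
\end{lemma}
\begin{proof}
For $|\eta|\le1$ we have $e^{\eta d}\le1+\eta d+\eta^2e^{|d|}$. Hence $\exp(\eta\sum\omega_t\Delta_t-30\eta^2\sum|\omega_t|)$ has mean at most one. Apply Markov's inequality with $\eta=\pm\lambda/(60V)$.
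\end{proof}

\subsubsection{Blocks Delimited by Landmarks}

A \emph{scale} $L$ is a power of $10^{100}$, so that all lengths and counts below are integers. Every scale is assumed to be large in terms of $\kappa$ and $|\mathcal A|$. The \emph{core} of a position $z$ is $x[z-L,z+L]$. We call $z$ an \emph{$L$-landmark} if its core has no period at most $L/4$. Its \emph{label} is then $x[z-2L,z+2L]$.

\begin{lemma}\label{land}
\begin{itemize}
\item[(a)] If a landmark $z$ and a position $z'\ne z$ have the same core, then $|z-z'|>L/4$.
\item[(b)] From the labels of two landmarks $z,z'$ and a number within $L/10$ of $z'-z$, one can decide whether $z<z'$, $z=z'$ or $z>z'$.
\item[(c)] If $[i,j]$ contains no landmark, then all cores centered in $[i,j]$ have the same least period $p\le L/4$, and $x[i-L,j+L]$ has period $p$. Hence the label of a landmark determines the symbols on either side of it, as far as the next landmark.
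\item[(d)] If $R\ge L$ and $z$ is an $R$-landmark, then $[z-R,z+R]$ contains an $L$-landmark.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The common core has period $|z-z'|$.

(b) If the number exceeds $L/10$ in absolute value, its sign decides. Otherwise $|z'-z|\le L/5$, so the core of $z'$ occurs in the label of $z$, at offset $z'-z$ from the center. By (a), no other occurrence has offset within $L/10$ of the given number.

(c) Two adjacent cores with least periods $p,p'\le L/4$ overlap in $2L$ symbols. The theorem of Fine and Wilf~\cite{fw} states that a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. The overlap contains a full period of each core, so both cores have period $\gcd(p,p')$. Hence $p=p'$. For the last claim, note that the label of $z$ contains the cores of $z\pm1$.

(d) Otherwise (c) gives $x[z-R,z+R]$ a period at most $L/4\le R/4$.
\end{proof}

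\subsection{Probes}

With each scale $L$ we associate a reach, a tolerance, a duration and a failure probability:
$$A=L^{1.2},\qquad \rho=L/100,\qquad T=L^{2.3},\qquad \delta(L)=\exp(-L^{0.005}).$$
An \emph{$L$-probe} has a right and a left version. Each is a schedule of at most $T$ commands, whose odometer change $d$ is within $2$ of $A/10$ or of $-A/10$, respectively. Each comes with a rule that converts its outputs into a \emph{report}. A report is a list of at most $10A$ triples $(w,a,b)$, where $w$ is a word and $a,b$ are numbers.

Suppose that a probe starts at position $s$ and ends at $s'$. A triple \emph{describes} the landmark $z$ if $w$ is the label of $z$ and
$$|a-(z-s)|\le\rho,\qquad |b-(z-s')|\le\rho .$$
By Lemma~\ref{land}(a), a triple describes at most one landmark. The execution of the probe is \emph{good} if:
\begin{itemize}
\item[(G1)] $|s'-s-d|\le A/100$;
\item[(G2)] every triple describes a landmark, no landmark is described twice, and every landmark within distance $A$ of $s$ is described.
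\end{itemize}
A good probe advances in its direction by between $0.08A$ and $0.12A$.

For a landmark $z$ with $|z-s|\le A$, the \emph{error} $e(z)$ is $a-(z-s)$ for the triple describing $z$ if the probe is good, and $0$ otherwise. The probe is \emph{reliable with bias $\beta$} if, for every strand and conditionally on every history before its start,
$$\Pr(\text{not good})\le\delta(L),\qquad |\E\,e(z)|\le\beta\quad\text{for all such }z .$$
We need the bias because block lengths must be found exactly, while $\rho$ is much larger than one.

\subsubsection{Recovering the Block Structure}

A sequence of consecutive probes is \emph{clean} if all of them are good. A triple is \emph{inner} if $|a|\le0.9A$. The \emph{rank} of a landmark is its index in the increasing list of all landmarks.

\begin{lemma}\label{stitch}
From the reports of a clean sequence one can compute, up to a common additive constant, the ranks of the landmarks described by all inner triples.
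\end{lemma}
\begin{proof}
Let probe $i$ run from $s_i$ to $s_{i+1}$. By Lemma~\ref{land}(b), any two landmarks in the same report can be compared. A landmark in report $i$ can also be compared with one in report $i+1$, because $b$ in the former and $a$ in the latter are both measured from $s_{i+1}$.

Define a cut point $y_i$ as follows. If report $i$ has a triple with $|a|\le\rho$, let $z$ be the landmark of the first such triple and put $y_i=z-1/2$. Otherwise put $y_i=s_i-1/2$. In both cases $|y_i-s_i|\le3\rho$. Each landmark of report $i$ can be compared with $y_i$, through $z$ in the first case and through the sign of $a$ in the second.

It can also be compared with $y_{i+1}$. If it appears in report $i+1$, use that report. If it does not, it is farther than $A$ from $s_{i+1}$, and the sign of $b$ decides.

All landmarks between $y_i$ and $y_{i+1}$ lie within $A$ of $s_i$. So do all landmarks between $y_i$ and the landmark of an inner triple of report $i$. They are therefore listed in report $i$ and can be counted. Adding these signed counts along the sequence gives the ranks.
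\end{proof}

\subsubsection{Estimating Block Lengths}

A \emph{leg} is a fixed sequence of consecutive right probes. For a landmark $u$, find the first good probe of the leg that describes $u$ with $|b|\le A/2$. The next probe of the leg, if there is one, \emph{measures} $u$. It starts within $A/2+\rho$ of $u$. Let $t(u)$ be its starting time and $e(u)$ its error. If $u$ is not measured, let $t(u)$ be the end of the leg and put $e(u)=0$.

Whether a probe measures $u$ is decided before that probe starts. Hence $t(u)$ is a stopping time, and $|\E\,e(u)|\le\beta$ conditionally on the history before the leg.

A clean leg that starts at or before $u+A/10$ and ends at or after $u+A$ measures $u$. Indeed, its first probe that ends at or after $u$ starts within $0.12A$ of $u$ and ends within $0.22A$ of it. This probe describes $u$ with $|b|\le A/2$ and is not the last one.

On a clean leg, every triple with $|b|\le A/2$ is inner, and so is the triple $(w,a,b)$ for $u$ in its measuring probe. By Lemma~\ref{stitch}, the decoder can therefore identify the measuring probe and compute
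\begin{equation}
\tu:=N_{t(u)}+a=u-M_{t(u)}+e(u). \label{meas}
\end{equation}

\begin{lemma}\label{avg}
Let $u<u^+$ be consecutive landmarks with gap $g=u^+-u$. Take $c$ legs, disjoint in time, made of reliable probes with bias at most $0.1$. Let $\bar g$ be the average of $\tu^+-\tu$ over these legs. The probability that all the legs are clean, all of them measure $u$ and $u^+$, and $|\bar g-g|>0.4$ is at most $6\exp(-c_1c/(Tg))$, where $c_1>0$ is absolute.
\end{lemma}
\begin{proof}
By~(\ref{meas}), $\tu^+-\tu-g=e(u^+)-e(u)-(M_{t(u^+)}-M_{t(u)})$. The errors $e(u)$ are bounded by $\rho$ and have conditional means in $[-0.1,0.1]$. By Azuma's inequality, their average exceeds $0.15$ in absolute value with probability at most $2\exp(-c/(3200\rho^2))$. The same holds for $e(u^+)$, and $\rho^2\le T$.

The drift terms add up to $\sum\omega_t\Delta_t$, where $\omega_t=\mathbf 1\{t\le t(u^+)\}-\mathbf 1\{t\le t(u)\}$ on each leg. These weights are determined by the past. On a clean leg the two measuring probes start at most $g+2A$ apart, so
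$$|t(u^+)-t(u)|\le T(g+2A)/(0.08A)\le26Tg .$$
Apply Lemma~\ref{conc} with $\lambda=0.1c$ and $V=26Tgc$.
\end{proof}

\subsection{From One Scale to the Next}

\begin{proposition}\label{step}
Suppose that a calibrated sequencer has a reliable $L$-probe with bias $\beta\le0.1$, and let $R=L^{300}$. Then it has a reliable $R$-probe with bias $\beta+1/R$.
\end{proposition}

The proof occupies this subsection. We keep $A,\rho,T$ for scale $L$; all three are at most $R^{0.01}$. Put
$$A'=R^{1.2},\qquad \rho'=R/100,\qquad f=R^{0.01}.$$
Condition on the history before the new probe, and take its start as the origin of time and position.

\subsubsection{The Schedule}

Begin with a plain move to odometer value $-5A'$. A \emph{sweep} runs right $L$-probes until the odometer is at least $5A'$, and then left $L$-probes until it is at most $-5A'$. Its first part is its leg. A \emph{group} consists of $R^{0.7}$ consecutive sweeps. A \emph{trial} consists of $R^{0.35}$ consecutive groups, and thus has $R^{1.05}$ legs. Perform $2f+1$ trials, and finish with a plain move to $A'/10$ or $-A'/10$.

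A sweep has $O(A'/A)$ probes, so a sweep or a plain move takes at most $R^{1.21}$ steps. A group takes at most $R^{1.91}$ steps and there are at most $3R^{0.36}$ groups. The whole schedule has at most $R^{2.3}$ commands, as required.

Consider three events.
\begin{itemize}
\item[$\mathcal D$:] Over every time interval of length at most $R^{1.22}$, $R^{1.92}$ or $R^{2.3}$, the drift changes by at most $R^{0.62}$, $R^{0.97}$ or $R^{1.16}$, respectively.
\item[$\mathcal B$:] At most $f$ of the $L$-probes are not good.
\item[$\mathcal E$:] The event bounded in Lemma~\ref{avg} does not occur for the legs of any trial and any consecutive $L$-landmarks in $[-4A',4A']$ with gap at most $5R$.
\end{itemize}
By Lemma~\ref{conc}, $\mathcal D$ fails with probability at most $R^{O(1)}\exp(-R^{0.02}/120)$. Any given $f+1$ probes all fail with probability at most $\delta(L)^{f+1}$, so $\mathcal B$ fails with probability at most $(R^{2.3}\delta(L))^{f+1}\le e^{-f}$. By Lemma~\ref{avg}, $\mathcal E$ fails with probability at most $R^{O(1)}\exp(-c_1R^{0.04}/5)$. These three bounds add up to at most $\delta(R)$.

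We now define the report and show that the new probe is good on $\mathcal D\cap\mathcal B\cap\mathcal E$. The total drift is at most $R^{1.16}\le A'/100$, which gives (G1). It also follows that every clean leg measures every $L$-landmark in $[-4A',4A']$.

The decoder does not know which groups and trials are clean. It processes each one separately as if it were clean, and abandons any computation that cannot be carried out. At most $f$ groups and at most $f$ trials are not clean.

\subsubsection{Estimating the Drift}

In each group, use Lemma~\ref{stitch} to look for an $L$-landmark $u$ measured on both the first and the last leg. Estimate the change of $M$ over the group by $\tu_{\rm first}-\tu_{\rm last}$, clipped to $[-R^{0.97},R^{0.97}]$. If no such landmark is found, use $0$. At a group boundary $t$, and at the end of the schedule, let $\hat M_t$ be the sum of the estimates for the completed groups.

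Suppose that $[-4A',4A']$ contains an $L$-landmark. Then every clean group finds some $u$. By~(\ref{meas}) and $\mathcal D$, its estimate is off by at most $2R^{0.62}+2\rho\le3R^{0.62}$. Clipping cannot increase this error, because the true change lies in the clipping interval. For the same reason, the estimate of any other group is off by at most $2R^{0.97}$. Allowing for the two plain moves, we obtain
\begin{equation}
|\hat M_t-M_t|\ \le\ 3R^{0.36}\cdot3R^{0.62}+f\cdot2R^{0.97}+2R^{0.62}\ \le\ 12R^{0.98}. \label{drift}
\end{equation}

\subsubsection{Decoding One Trial}\label{trial}

Consider a clean trial starting at time $t_0$, and apply Lemma~\ref{stitch} to it. Here $\tu$ refers to the first leg of the trial. Take any $L$-landmark $u$ measured on that leg with $|\tu|\le2A'$. Every such $u$ has $|u|\le3A'$, and every $L$-landmark with $|u|\le A'+R$ qualifies.

The decoder can compute $x[u-3R,u+3R]$. It walks to the right through successive ranks. Suppose that it has reached a landmark $v$ and knows $v-u\le3R$ exactly. There are two cases.
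\begin{itemize}
\item The next landmark $v^+$ is measured on the first leg, and $\tilde v^+-\tilde v\le4R$. By~(\ref{meas}) and $\mathcal D$, the gap is at most $5R$. Both landmarks then lie in $[-4A',4A']$ and are measured on every leg. By $\mathcal E$, rounding $\bar g$ gives the gap exactly.
\item Otherwise $(v,v+3R]$ contains no landmark, since the first landmark in that interval would fall under the previous case.
\end{itemize}
In both cases Lemma~\ref{land}(c) supplies the symbols. The left side is treated in the same way.

For an $R$-landmark $z$, let $u(z)$ be the leftmost $L$-landmark in $[z-R,z+R]$. It exists by Lemma~\ref{land}(d). For each offset $z-u\in[-R,R]$ the decoder now knows $w=x[z-2R,z+2R]$. It can thus tell whether $z$ is an $R$-landmark with $u(z)=u$. If so, the trial issues the \emph{claim}
$$(w,h),\qquad h=\tu+(z-u)+\hat M_{t_0}.$$

If a clean trial issues any claim, then $[-4A',4A']$ contains an $L$-landmark, so~(\ref{drift}) holds. Hence each claim of a clean trial satisfies
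$$|h-z|\le12R^{0.98}+R^{0.62}+\rho\le\rho'/10 .$$
A clean trial issues at most one claim per $R$-landmark, and it issues one for every $R$-landmark in $[-A',A']$. We assume nothing about the claims of other trials.

\subsubsection{Voting}

Call a pair $(w,y)$, with $y$ an integer in $[-A',A']$, \emph{elected} if at least $f+1$ trials issue a claim $(w,h)$ with $|h-y|\le\rho'/10$. At least one of these trials is clean. Therefore $y$ is within $\rho'/5$ of an $R$-landmark $z$ with label $w$, and~(\ref{drift}) holds. Conversely, there are at least $f+1$ clean trials, so $(w,z)$ is elected for every $R$-landmark $z\in[-A',A']$ with label $w$.

By Lemma~\ref{land}(a), elected pairs $(w,y)$ and $(w,y')$ belong to the same landmark exactly when $|y-y'|\le2\rho'/5$. Keep one pair $(w,y)$ per landmark and report $(w,a,b)$, defined as follows. If the first trial has a claim $(w,h)$ with $|h-y|\le\rho'/2$, put $a=h$ for the first such claim. Otherwise put $a=y$. In both cases put
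$$b=y-N_{\rm end}-\hat M_{\rm end}.$$
Then $|a-z|\le0.7\rho'$ and $|b-(z-P_{\rm end})|\le\rho'/5+12R^{0.98}\le\rho'$. There are fewer than $10A'$ triples; outside our three events we truncate the list if necessary. This proves (G2).

\subsubsection{Controlling the Bias}\label{bias}

Fix an $R$-landmark $z\in[-A',A']$, and let $e'(z)$ be the error of the new probe. Put $u=u(z)$ and $Z=e(u)-M_{t(u)}$, computed on the very first leg. By optional stopping, $|\E Z|\le\beta$. Also $\|e'(z)-Z\|_2\le\rho'+\rho+(60R^{2.3})^{1/2}\le R^2$.

Let $\mathcal H$ be the event that $\mathcal D,\mathcal B,\mathcal E$ hold and the first trial is clean. Then $\Pr(\mathcal H^c)\le\delta(R)+R^{2.3}\delta(L)\le R^{-10}$. On $\mathcal H$, the first trial's claim for $z$ is within $0.3\rho'$ of $y$, and by Lemma~\ref{land}(a) it is the only claim eligible to define $a$. Since $\hat M=0$ at the start of the first trial,~(\ref{meas}) gives $e'(z)=\tu-u=Z$ on $\mathcal H$. By the Cauchy--Schwarz inequality,
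$$|\E\,e'(z)|\le\beta+R^2\cdot R^{-5}\le\beta+1/R .$$
This completes the proof of Proposition~\ref{step}.

\subsection{The First Scale}

This is the only place where the regimes (I) and (II) are used.

\begin{proposition}\label{base}
For every large scale $L$ there is $\epsilon_0>0$ such that a calibrated sequencer in regime (I) or (II), with $\epsilon\le\epsilon_0$, has a reliable $L$-probe with bias $0.05$.
\end{proposition}

\begin{proof}[Proof in regime (I)]
Issue $2A$ left commands. Then repeat $L$ times: $4A$ right commands and $4A$ left commands. Finally, issue right commands until the sum of all commands is $\pm A/10$. This takes at most $T$ steps. By Cauchy--Schwarz, $|\mu(\sigma)-\sigma|\le4\sqrt\epsilon$. So for small $\epsilon$ the odometer change is within $2$ of $\pm A/10$.

If no motion error occurs, each position within $A+2L$ of the start is read at least $L$ times, at known steps. Estimate its symbol by plurality. To bound the error, fix such a position and a wrong symbol $y$, and score each scheduled visit as follows. If a motion error occurred earlier, the score is $1$. If the first motion error occurs at this step, it is $0$. Otherwise it is $1$ for the correct output, $-1$ for output $y$, and $0$ for any other output. Each score has conditional mean at least $\kappa$. By Azuma's inequality, the total is nonpositive with probability at most $e^{-\kappa^2L/8}$.

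Hence there is no motion error and all estimates are correct, except with probability $\epsilon T+4A|\mathcal A|e^{-\kappa^2L/8}$. This is at most $\delta(L)$ for small $\epsilon$. Report the landmarks within $A$ of the start, with their offsets as if no motion error had occurred. Outside the exceptional event the probe is good and all errors are zero. The bias is therefore at most $\rho\,\delta(L)\le0.05$.
\end{proof}

\begin{proof}[Proof in regime (II)]
Make a plain move to odometer value $-5A$. Then make $L^{1.05}$ sweeps, each a plain move to $5A$ (the leg) followed by a plain move to $-5A$. Finish with a plain move to $\pm A/10$. Each sweep or plain move takes at most $L^{1.21}$ steps, and the total is at most $T$.

Assume that $\mathcal D$ holds with $L$ in place of $R$, and that every step has $\xi_t\in\{0,\sigma_t\}$ and $Y_t=x_{P_t}$. The output then changes exactly when the strand enters the next run of identical symbols in the commanded direction. So the decoder knows, after every step, the symbol of the current run and its rank up to a common constant.

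If $u$ is the first position of a run, let $t(u)$ be the first time on a given leg at which $P_t\ge u$, or the end of the leg if there is no such time. This is a stopping time. Whenever the leg enters the run, the decoder observes $t(u)$, and $\tu:=N_{t(u)}=u-M_{t(u)}$. This is~(\ref{meas}) with zero error. Every leg enters every run with $|u|\le4A$.

Let $u<u^+$ be consecutive run starts in $[-4A,4A]$, with gap $g\le5L$. Then $\kappa\,(t(u^+)-t(u))\le g+L^{0.62}\le6L$. Apply Lemma~\ref{conc} with $\lambda=0.1L^{1.05}$ and $V=6L^{2.05}/\kappa$. It shows that rounding the average of $\tu^+-\tu$ gives every such gap, except with probability $L^{O(1)}\exp(-\Omega(\kappa L^{0.05}))$.

The core of an $L$-landmark $z$ is not constant, so it contains a run start. Let $u(z)$ be the leftmost one. Carry out the walk of Section~\ref{trial}, with run starts as the lower-scale landmarks and $L$ in place of $R$. It recovers the label of $z$ and the offset $z-u$, where $u=u(z)$, whenever $|\tu_{\rm first}|\le2A$. This includes all landmarks with $|z|\le A$. Report the label together with
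$$a=\tu_{\rm first}+z-u,\qquad b=\tu_{\rm last}+z-u-N_{\rm end}.$$
By $\mathcal D$, both are accurate to $L^{0.62}\le\rho$, and (G1) holds. The exceptional events have total probability at most $\epsilon T+\exp(-L^{0.01})$, which is at most $\delta(L)$ for small $\epsilon$. Outside them, the error of $a$ equals $-M_{t(u)}$ on the first leg, a variable with mean zero. As in Section~\ref{bias}, the bias is at most $L^2\delta(L)^{1/2}\le0.05$.
\end{proof}

\subsection{Accurate Reconstruction from Multiple Extrusions}

\begin{proof}[Proof of Theorem~\ref{upper}]
Fix a large scale $L_0$, take $\epsilon_0$ from Proposition~\ref{base}, and put $L_{k+1}=L_k^{300}$. By Proposition~\ref{step}, every $L_k$ has a reliable probe with bias at most $0.05+\sum_{j\ge1}1/L_j\le0.1$. Let $L$ be the first $L_k$ with $\delta(L_k)\le n^{-5}$. For large $n$ we have $L\le(5\ln n)^{60000}$, and therefore $T\le\Lambda$.

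The schedule of a read is a single leg of $\lceil13(n+2A)/A\rceil\le n$ right $L$-probes. It has at most $n\Lambda$ commands. The decoder discards all but the first $n\Lambda^2$ reads, so we may assume that $\Lambda^2r(x)\le c\le n\Lambda^2$. All reads are then clean, except with probability $\Lambda^2n^{-3}$.

Because of the blanks, the first landmark is $1-L$ and the last is $n+L$. A clean read starts at $0$ and ends beyond $n+2A$, so it measures every landmark. By Lemma~\ref{stitch}, it yields the exact ordered list of all labels and an estimate of each gap. In other words, the read has passed through a sticky channel.

Consider a gap $g$. The $g-1$ positions inside it carry a word with a period at most $L/4$, and at most $2L$ of them are blank. Thus $g\le r(x)+2L+1\le2r(x)$. By Lemma~\ref{avg}, the probability that the reads are clean and rounding the average misses $g$ is at most $6\exp(-c_1\Lambda/2)$. There are fewer than $n+2L$ gaps, so the total failure probability is below $1/n$. By Lemma~\ref{land}(c), the labels and gaps determine $x$.

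At each scale, a report is computed from the lower-scale reports in a number of operations polynomial in that scale. All scales are polylogarithmic in $n$, which gives the bound on the running time.
\end{proof}

\subsection{A Fundamental Bound for Procedures with Feedback}

\begin{proof}[Proof of Theorem~\ref{lower}]
We may assume that symbols are read exactly, since the procedure could add the noise itself. Suppose that $S<c_0\theta nr\le n^2$.

\emph{The strands.} Call two of the symbols $0$ and $1$. Let $\ell=\lfloor r/4\rfloor$ and $J=\lfloor n/\ell\rfloor-1\ge n/(2\ell)$. Let $x$ have ones at the multiples of $\ell$ in $[1,n]$ and zeros elsewhere in $[1,n]$. For $1\le j\le J$, obtain $x^{(j)}$ by moving the one at $j\ell$ to $j\ell+1$. In all these words the ones are more than $\Lambda$ apart. A substring with a period at most $\Lambda$ therefore has length below $2\Lambda$ or consists of zeros. So all these words have repeat length at most $r$.

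Divide each read into \emph{epochs} of $m=\lfloor\ell/30\rfloor$ steps; the last may be shorter. An epoch is \emph{wild} if its displacements satisfy $\sum|\xi_t|>\ell/10$. This has conditional probability at most $4^me^{-\ell/10}\le e^{-\ell/20}$. With probability $1-o(1)$, no epoch is wild.

\emph{An auxiliary experiment.} Fix $j$, put $v=j\ell$, and let $\alpha\in\{0,1\}$. The state consists of a mode, near or far, and an integer $y$. Each read starts in state (far, $0$), and $y$ moves by the displacements $\xi_t$. An epoch is \emph{switching} if it starts in far mode with $|y-v|\le\ell/2$, or in near mode with $|y-v|>\ell/2$.

In a non-switching epoch the output at each step is $x_y$. In a switching epoch all outputs are $0$, and at its end the mode flips. At that moment $y$ is decreased by $\alpha$ if the new mode is near, and increased by $\alpha$ otherwise. The \emph{transcript} consists of the procedure's random seed, the outputs, and the state at the start of each epoch.

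Couple this experiment with the real one, on $x$ if $\alpha=0$ and on $x^{(j)}$ if $\alpha=1$, by $P=y+\alpha\mathbf 1\{\text{near}\}$. We check that the outputs agree as long as no epoch is wild.
\begin{itemize}
\item A non-switching far epoch stays more than $0.4\ell$ from $v$, where the two strands agree.
\item A non-switching near epoch has $|y-v|\le0.6\ell$ throughout, so it reads a one exactly when $y=v$.
\item A switching epoch follows a complete epoch that started on the other side of the threshold $\ell/2$. It therefore starts with $|y-v|\in[0.4\ell-1,0.6\ell+1]$ and reads only zeros.
\end{itemize}

\emph{Information in one epoch.} The affinity of two laws $p,p'$ is $\sum_k\sqrt{p_kp'_k}$. Given the transcript so far, a non-switching epoch has the same law for both values of $\alpha$. In a switching epoch the outputs are constant, so the commands and any decision to end the read are determined by the earlier transcript. If the epoch is completed, the only difference between the two laws is a unit shift of a sum of $m$ independent displacements.

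Each displacement can be generated so that, with probability $2\theta$, it is a fair choice between two consecutive integers. Condition on which $k$ displacements are of this kind and on the values of the others. Let $b_i$ and $b'_i$ be the probabilities of $\mathrm{Bin}(k,1/2)$ and $\mathrm{Bin}(k+1,1/2)$. Then
$$1-\sum_i\sqrt{b_ib_{i-1}}\ \le\ \frac12\sum_i\frac{(b_i-b_{i-1})^2}{b_i+b_{i-1}}\ =\ \sum_ib'_i\frac{(k+1-2i)^2}{(k+1)^2}\ =\ \frac1{k+1}.$$
Affinity is jointly concave, and $\E[1/(k+1)]\le1/(2\theta m)$ for $k\sim\mathrm{Bin}(m,2\theta)$. So a switching epoch has affinity at least $1-1/(2\theta m)$.

Stop the experiment just before the number of switching epochs would exceed $K=\theta m/100$. By backward induction over the epochs, the two stopped transcripts have affinity at least $(1-1/(2\theta m))^{\lfloor K\rfloor}\ge0.995$. Their total variation distance is thus at most $(1-0.995^2)^{1/2}<0.1$.

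\emph{Choosing $j$.} Run the real experiment on $x$, and let $K_j$ be the number of epochs that are switching for $j$. If no epoch is wild, each such epoch follows a complete epoch and starts less than $\ell$ from $j\ell$. Hence $\sum_jK_j\le2S/m$. It follows that some $j$ satisfies
$$\Pr(K_j>K)\le\frac{2S}{mJK}+o(1)\le0.1+o(1),$$
provided that the absolute constant $c_0$ is small enough.

For this $j$ and $\alpha=0$, the procedure answers $x$ without being stopped with probability at least $2/3-0.1-o(1)$. On the strand $x^{(j)}$ it therefore answers $x$ with probability at least $2/3-0.2-o(1)>1/3$. This contradicts its success on $x^{(j)}$.
\end{proof}

\section{Results for Specific Error Models}

We now apply the two theorems to standard channels and sources.

\subsection{Independent Deletion Model}

Suppose that each base is skipped independently with probability $q$, in either direction, and that the other bases are read correctly. Then $\sigma_t\xi_t$ is geometric with mean $1/(1-q)$. With forward commands only, a read reveals at most an ordinary deletion trace. By~\cite[Theorem 1]{oai-lower}, recovering every binary word with probability $2/3$ then takes $n^{\Omega(\log\log n)}$ reads, for each fixed $q\in(0,1)$.

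For small fixed $q>0$ this sequencer is calibrated, lies in regime (II), and has spread $q(1-q)$. With reversal, $n\Lambda^2$ reads and $n^2\Lambda^3$ steps suffice for every word. No procedure succeeds on all words in $o(n^2)$ steps. Theorem~\ref{upper} continues to apply when substitutions and random insertions are added at small constant rates. An insertion is a step with $\xi_t=0$ and a random output.

\subsection{Sticky Insertions Combined with Substitutions}

Suppose that the strand ignores each command with probability $p\in(0,1)$, so that dwell times are geometric. Suppose also that each output passes through a substitution matrix $W$ on $\mathcal A\cup\{\#\}$. This places sticky errors and substitutions in one channel. Theorem~\ref{upper} applies in two situations: (i) each diagonal entry of $W$ is the strict maximum of its row, and $p$ is small in terms of $W$; or (ii) $p$ is arbitrary, and the substitution probability is small in terms of $p$. Theorem~\ref{lower} applies with $\theta=\min(p,1-p)$.

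In both situations, for $5\Lambda\le r\le n$, the optimal number of steps per base over the class $\{x:r(x)\le r\}$ lies between $c_0\theta r$ and $\Lambda^3r$. Feedback can thus save at most a polylogarithmic factor on this class.

\subsection{Random Sequences}

Let the symbols of $x$ be independent, with no value having probability above a constant $p_{\max}<1$. A given substring of length $2\Lambda$ has a given period at most $\Lambda$ with probability at most $p_{\max}^\Lambda$. So $r(x)\le2\Lambda$, except with probability $n\Lambda p_{\max}^\Lambda$. Under the hypotheses of Theorem~\ref{upper}, $2\Lambda^3$ reads with the same schedule then suffice, and the coverage is polylogarithmic.

\section{Related Research}

The block view of nanopore errors, and the question of how many replicas are needed, come from~\cite{dsg}; see also the journal version~\cite{mdsg}. O'Donnell, Wang and Dunbar studied rereading by simulation~\cite{odonnell}. Forward and reverse ratcheting of a strand~\cite{cherf} and repeated ``flossing'' between two pores~\cite{liu} have been demonstrated experimentally. Our model idealizes such devices by permitting a reversal at every step.

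Worst-case trace reconstruction from one-way reads was studied by Batu, Kannan, Khanna and McGregor~\cite{bkkm}. At constant deletion rates, bounds of the form $\exp(n^{\Theta(1)})$~\cite{dos,np,chase} were improved to a quasipolynomial bound by Burudgunte, Valiant and Wang~\cite{bvw}, with further progress in~\cite{oai-upper}. The lower bound of~\cite{oai-lower} excludes a polynomial bound. Polynomial bounds for all words are known when the deletion rate decreases as a power of $n$~\cite{bkkm,cdlss,oai-upper}. At a small constant rate, one is known for words whose ones are well separated~\cite{aln}. Random words need only subpolynomially many traces~\cite{hppz}. Theorem~\ref{upper} gives a polynomial bound for all words at a constant rate by changing how the strand is moved. It does not improve any bound for one-way traces.

The closest precedent for our method is the work of Chen, De, Lee, Servedio and Sinha~\cite{cdlss}, at deletion rate $n^{-1/3-\Omega(1)}$. They separate a word into periodic ``deserts'' and the rest, and they find the length of a desert by averaging a nearly unbiased estimate of its end. We use both ideas at every scale. The distinction between periodic and synchronizing positions is also standard in string algorithms~\cite{kk}.

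A hierarchy of scales that tolerates a constant fault rate goes back to G\'acs~\cite{gacs}. \c{C}apuni and G\'acs~\cite{cg} combine such a hierarchy with zigzag head motion to build a reliable Turing machine. Their machine receives an encoded input, writes on its tape, and reacts to what it reads. None of these is available here, and the drift estimate~(\ref{drift}) and the propagation of small bias take their place. Scenery reconstruction with errors~\cite{mr} also involves a head that revisits sites, but concerns a random scenery and an uncontrolled walk.

Moving a single one among zeros is the classical linear lower bound for one-way traces~\cite{bkkm}, analyzed through Hellinger distance by McGregor, Price and Vorotnikova~\cite{mpv}. Theorem~\ref{lower} extends this example to arbitrary adaptive motion and to every repeat length in its range.

\section{Discussion and Conclusion}

For a calibrated bi-directional sequencer in regime (I) or (II), with $\epsilon$ below a small constant, we have shown that: (i) a fixed schedule turns a channel with insertions, deletions and substitutions into a sticky channel on generalized blocks, at polylogarithmic cost per base; (ii) every sequence can therefore be recovered in nearly quadratically many steps; and (iii) for independent, non-degenerate motion errors, the dependence on the longest tandem repeat is optimal up to polylogarithmic factors, with or without feedback. At small deletion rates, the superpolynomial cost of worst-case reconstruction is thus a consequence of reading in one direction.

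Our proof gives a very small $\epsilon_0$ and a very large $C$, so it does not cover the error rates of present devices. It also requires the mean displacement to be known and independent of the local sequence. We do not know whether nearly quadratic cost remains possible when skips are frequent, or when dwelling and substitutions are both frequent. The exact logarithmic factors, and the part of them that feedback can save, are also open.

\end{document}
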